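# Solving Sparse Resource Allocation LPs to High Accuracy in an Optimal Number of Rounds with Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Map-Reduce rounds are needed to solve the linear programs of yield management when impression types vastly outnumber the $A$ resources. In a round, a coordinator broadcasts $S$ bits and receives an $S$-bit summary of the data. Suppose that each allocation decision consumes at most $k$ resources, for a fixed $k$. Suppose also that $S$ exceeds a fixed polynomial in $A^k$, the description length of one impression type, and the number of digits in the data and the accuracy. We give a randomized algorithm that finds $(1+\epsilon)$-optimal bid prices in $O(1+\log(1/\epsilon)/\log S)$ rounds, regardless of the width of the program. A feasible near-optimal allocation takes $O(1+\log E/\log S)$ more rounds, where $E$ is the number of variables.

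In this model the bound for bid prices and their value is optimal for $\epsilon\ge S^{-A}$, even for display advertising. Memory $A^{\Omega(k)}$ is necessary to attain it. The algorithm also gives a warm start guarantee, and extends to gross substitutes valuations and to tall linear programs with sparse rows.

## 1. Introduction

An ad network that plans with a linear program must solve it over a data set held on many machines. The program has a constraint for each of $A$ budgets and each of $I$ impression types, and $I$ may be exponentially larger than $A$. Every sweep over the impression types is expensive, so the number of sweeps largely determines the cost of a solver.

Bateni, Ciocan, Farias and Mirrokni designed a solver for this lop-sided regime. Each of its rounds is one large sort, and they bound the number of rounds by $O(\rho\log A/\epsilon^2)$, where $\rho$ is the width of the program. They report fast progress up to 95% of the optimum and slow progress afterwards, and they ask whether warm starts can help. Cutting plane methods need only $\log(1/\epsilon)$ dependence on the accuracy, but their round count grows linearly with $A$.

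We show that memory polynomial in the small side of the problem removes both costs. Below, $S$ is the memory of the coordinator. The upper bounds are randomized and assume that $S$ exceeds a fixed polynomial in $A^k$ and the description lengths defined in Section 2. Our contributions are as follows:

1. We solve the bid price problem in
$$O\left(1+\frac{k\log(1/\epsilon)}{\log S}\right)$$
rounds when each edge consumes at most $k$ resources (Theorem 1). Each round needs one sort. An allocation follows with $\epsilon/E$ in place of $\epsilon$ (Theorem 2). Thus, for fixed $k$ and $\delta>0$, if $S=E^{\delta}$ meets the memory assumption, *a constant number of sorts solves the LP to any fixed inverse polynomial accuracy*. This covers Ad-Display, AdWords, and generalized second price auctions with a fixed number of slots.

2. We prove two lower bounds for coordinator and streaming algorithms. Ad-Display already needs $\Omega(\min\{A,\log(1/\epsilon)/\log S\})$ rounds (Theorem 3). For fixed $k\ge3$ and memory slightly below $A^{k-1}$, accuracy $A^{-2}$ needs $\Omega(\log A)$ rounds, whereas our algorithm takes $O(1)$ with memory $A^{O(k)}$ (Theorem 4).

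3. We give a warm start guarantee. After demands and budgets change by a small fraction $\delta$, new bid prices take $O(1+k\log(2+\delta/\epsilon)/\log S)$ rounds (Corollary 1).

4. The bid price algorithm needs only that a poor choice can be improved by changing few resources. It therefore handles gross substitutes valuations over bundles of any size, with a memory exponent independent of the bundle size. It also solves general bounded LPs with $k$ nonzeros per row (Corollary 2).

The polynomial in the memory assumption has large degree. These results determine round complexity, and we make no claim about practical running times.

### 1.1. Literature Review

Our results relate to (a) low accuracy solvers for packing programs, (b) high accuracy solvers for tall programs, and (c) sampling methods.

**Low Accuracy Solvers:** Multiplicative weights methods, including that of Bateni et al. and the proportional allocation scheme of Agrawal et al. [2018], take a number of rounds polynomial in $1/\epsilon$. Diakonikolas and Kornowski [2026] settle the deterministic matrix-vector complexity of packing up to a logarithmic factor. Assadi [2024] and Objois and Vladu [2025] solve adaptively sampled subproblems and use $\tilde O(1/\epsilon)$ iterations. Solving one sampled LP, as in Devanur and Hayes [2009], takes one round, but the sample grows polynomially with $1/\epsilon$. We are mainly interested in accuracies that no sample fitting in memory can reach.

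**High Accuracy Solvers:** Cutting planes find bid prices in $O(A\log(A/\epsilon))$ rounds (Vaidya [1996]), and Paes Leme and Wong [2017] use them for gross substitutes. For LPs in $d$ variables, Lee and Sidford [2014] need $\tilde O(\sqrt d\log(1/\epsilon))$ interior point iterations; see van den Brand et al. [2026] for streaming interior point methods. Building on Clarkson [1995], Assadi et al. [2019] solve LPs with $n$ constraints exactly in $O(dt)$ passes with memory $n^{1/t}\mathrm{poly}(d,\log n)$. These methods allow dense rows, and their round bounds are polynomial in the dimension. For sparse rows we remove that factor. The lower bound closest to Theorem 3 is that of Assadi et al. [2019] for exact two-dimensional LP.

**Sampling:** Portnoy and Koenker [1997] fold terms of known sign into a linear function in $\ell_1$ regression. Jambulapati et al. [2024] reach high accuracy in $\ell_p$ regression, $1<p\le 2$, by repeatedly sparsifying the difference between the objective and its tangent. We sample the same difference, using the importance sampling of Langberg and Schulman [2010]. For a linear program this alone fails, because arbitrarily many terms can act as irredundant hard constraints. Our treatment of those terms is Lemma 2. We also borrow the large-simplex routine of Lenstra [1983] and the tie-breaking perturbation of Devanur and Hayes [2009].

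## 2. Linear Programs for Yield Management

Each edge $e$ is a way of serving an impression type $i(e)$. It earns $p_e$ and consumes $c_{a,e}$ units of resource $a$. The program is

$$\mathrm{OPT}=\max_{x\ge0}\Big\{\sum_e p_ex_e:\ \sum_e c_{a,e}x_e\le B_a\ \ \forall a,\quad \sum_{e:i(e)=i}x_e\le D_i\ \ \forall i\Big\}.\tag{1}$$

The data are nonnegative integers below $2^b$. We assume $B_a,D_i\ge1$, $A\ge2$, $\mathrm{OPT}>0$, $0<\epsilon<1/2$, and that every type has an edge. Then $2^{-b}\le\mathrm{OPT}\le I4^b$.

**Bid prices:** Rescale so that every $B_a$ and $D_i$ equals 1, after which $c_{a,e}\le4^b$. Give each type a null edge with no revenue and no consumption. For $y\in\mathbb R^A_+$ let

$$\pi_e(y)=p_e-c_e\cdot y,\qquad f_i(y)=\max_{e:i(e)=i}\pi_e(y),\qquad F(y)=\sum_a y_a+\sum_i f_i(y).$$

By duality, $\mathrm{OPT}=\min_{y\ge0}F(y)$. Write $y^*$ for a minimizer and $\Lambda(g)=\{y\ge0:F(y)\le\mathrm{OPT}+g\}$. Each $f_i$ is nonnegative and nonincreasing, so

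$$\|y\|_1\le F(y),\qquad F(y+h)\le F(y)+\|h\|_1\quad\text{for }h\ge0.\tag{2}$$

**Exchanges:** An instance has *exchange size* $r\ge1$ if each edge $e$ has a list $X(e)$ of edges of the same type with two properties. First, $c_{e'}-c_e$ has at most $r$ nonzeros for every $e'\in X(e)$. Second, for all $y\ge0$,

$$f_{i(e)}(y)-\pi_e(y)\le A\max\Big\{0,\ \max_{e'\in X(e)}\big(\pi_{e'}(y)-\pi_e(y)\big)\Big\}.\tag{3}$$

**Descriptions:** Each type is described by at most $\sigma$ bits. From its description one can compute a best edge at given prices, and any list $X(e)$, in time polynomial in $\sigma$, $A^r$ and the length of the prices. Put $L=b+\lceil\log_2(AI\sigma/\epsilon)\rceil$.

**Rounds:** The types are partitioned arbitrarily among machines, and the budgets are public. In a round, the coordinator broadcasts at most $S$ bits and each machine returns at most $S$ bits. In our algorithms the replies are key-value tables, merged by sorting on the key and adding. The merged table also has at most $S$ bits, however many machines there are.

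### 2.1. Applicability

**Sparse consumption.** Call an instance *$k$-sparse* if its $E$ edges are listed explicitly and each consumes at most $k$ resources. Taking $X(e)$ to be all edges of the type gives exchange size $2k$. Ad-Display and first price AdWords are 1-sparse. The slate LP of Bateni et al. for generalized second price auctions with $k$ slots is $k$-sparse. So is network revenue management with itineraries of at most $k$ legs.

**Gross substitutes.** Suppose the edges of a type are the bundles $Y\subseteq[A]$, with unit consumption and a gross substitutes valuation that is efficiently computable from the description. An example is a page that assigns any number of distinct advertisers to its slots. The greedy algorithm finds a best bundle.

These instances have exchange size 2. By Fujishige and Yang [2003], for any bundles $Y\ne W$ there are $Y',W'$ with $|Y'\triangle Y|\le2$, $|W'\triangle Y|<|W\triangle Y|$ and $\pi_Y+\pi_W\le\pi_{Y'}+\pi_{W'}$. Hence
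$$\pi_W-\pi_Y\le(\pi_{Y'}-\pi_Y)+(\pi_{W'}-\pi_Y),$$
and induction on $|W\triangle Y|$ gives (3).

## 3. Map-Reducing the LP to High Accuracy

The coordinator maintains a simplex that approximates a level set of $F$. Put $n=A+1$. Given affinely independent points $v_0,\dots,v_A$, let $Z$ be the set of $y\ge0$ whose barycentric coordinates all lie in $[-7,7]$. The points form a *$g$-frame* if

$$v_0,\dots,v_A\in\Lambda(g)\qquad\text{and}\qquad\Lambda(g/256)\subseteq Z.$$

The frame is *strong* if $\Lambda(g/16)\subseteq Z$.

Fix a power of two $\eta\in[\epsilon/(2^{11}A),\,2^{-8}]$, to be chosen in Section 3.3. The algorithm proceeds as follows:

1. Scale the revenues and construct a 2-frame.
2. Given a $g$-frame, build a small model of $F$ with error $\eta g$ (Section 3.1).
3. Use the model to construct a $16\eta g$-frame (Section 3.2).
4. Return to step 2 until $g\le\epsilon/(12A)$, and then output $v_0$.

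Step 1 takes one round. Evaluate $F(t\mathbf 1)$ at the $O(L)$ powers of two $t\in[2^{-b},2I4^b]$. If $\mathrm{OPT}\le t<2\,\mathrm{OPT}$, then $y^*\le t\mathbf 1$, so $F(t\mathbf 1)\le At+\mathrm{OPT}\le3A\,\mathrm{OPT}$. Take the best $t$, and scale revenues and prices by a power of two so that $1/2<F(t\mathbf 1)\le1$. Now

$$1/(6A)\le\mathrm{OPT}\le1,\qquad At\le1.$$

Let $v_0=t\mathbf 1$, and obtain $v_a$ by adding 1 to coordinate $a$. These points lie in $\Lambda(2)$ by (2). A point $y\in\Lambda(1/8)$ has $\|y\|_1\le9/8$. Its barycentric coordinates are $y_a-t$ and $1-\|y\|_1+At$, which lie in $[-7,7]$. So we have a strong 2-frame.

The next two subsections use only $\mathrm{OPT}\le2$ and $\epsilon/(12A)\le g\le4$.

### 3.1. Building the Model

Let $\bar y$ be the average of the vertices of a $g$-frame, and let $e_i$ be a best edge of type $i$ at $\bar y$. Split $F$ into its tangent at $\bar y$ and a remainder:

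$$F=\ell+\sum_i\phi_i,\qquad \ell(y)=\sum_ay_a+\sum_i\pi_{e_i}(y),\qquad\phi_i=f_i-\pi_{e_i}\ge0.$$

The coefficients of $\ell$ are sums over the data, so one round computes them exactly. To approximate the remainder, we consider the edges $e\in X(e_i)$, which we call *exchanges*. Each defines an affine function $h_e=\pi_e-\pi_{e_i}$ of at most $r$ prices, with $h_e\le\phi_i$.

We group the exchanges by their shape relative to the frame. Put

$$H=7n^2,\qquad\tau=\eta/(3n).$$

For each set $R$ of at most $r$ resources, choose $|R|+1$ frame vertices whose projections to $\mathbb R^R$ span a simplex of maximum volume. Call them the *anchors* of $R$.

For an exchange $e$, let $R$ be the support of $c_e-c_{e_i}$, and let $\rho_e$ be the maximum of $|h_e|$ over the anchors of $R$. If $\rho_e=0$, then $h_e$ vanishes identically and we ignore it. Otherwise, round the values of $h_e/\rho_e$ at the anchors to the nearest multiples of $\tau/H$. The set $R$ together with these rounded values is the *cell* $\kappa$ of $e$. Let $h_\kappa$ be the affine function of the prices in $R$ that takes the rounded values.

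**Lemma 1.** *There are at most $N=n^r(3H/\tau)^{r+1}=(A/\eta)^{O(r)}$ cells. If exchange $e$ lies in cell $\kappa$, then on $Z$,*
$$|h_e|\le H\rho_e\qquad\text{and}\qquad|h_e/\rho_e-h_\kappa|\le\tau.$$

*Proof.* There are at most $n^r$ sets $R$, and each rounded value has $2H/\tau+1$ possibilities.

Let $h$ be an affine function of the prices in $R$ with $|h|\le1$ at the anchors. By Cramer's rule and maximality of the volume, every projected frame vertex is an affine combination of the projected anchors with coefficients in $[-1,1]$. Hence $|h|\le n$ at all frame vertices, and $|h|\le7n^2$ on $Z$. Apply this to $h_e/\rho_e$ and to $(H/\tau)(h_e/\rho_e-h_\kappa)$. ∎

Let $w_{i\kappa}$ be the largest $\rho_e$ among the exchanges of type $i$ in cell $\kappa$, or zero if there are none. Call $\kappa$ *heavy* if $\sum_iw_{i\kappa}>Hg/\tau$, and *light* otherwise. Define

$$P=\{y\in Z:\ h_\kappa(y)\le-\tau\ \text{ for every heavy }\kappa\},\qquad w_i=\sum_{\kappa\text{ light}}w_{i\kappa}.$$

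Then $\sum_iw_i\le W$, where $W=NHg/\tau$.

The next lemma shows that a heavy cell can be replaced by a single constraint, however many types it contains. Imposing all these constraints costs only a short step toward $\bar y$.

**Lemma 2.** *(a) If $y\in\Lambda(g)\cap Z$ and $\eta\le s\le1$, then $(1-s)y+s\bar y\in P$.*

*(b) On $P$, we have $0\le\phi_i\le AHw_i$ for every $i$.*

*Proof.* The numbers $\ell(v_j)-\mathrm{OPT}$ are at most $g$, and their average is $F(\bar y)-\mathrm{OPT}\ge0$. So each has absolute value at most $Ag$. It follows that $|\ell-\mathrm{OPT}|\le7nAg\le(H-1)g$ on $Z$. Therefore
$$\sum_i\phi_i(y)=F(y)-\ell(y)\le Hg\qquad\text{for }y\in\Lambda(g)\cap Z.$$

Let $\kappa$ be heavy. Lemma 1 gives $\phi_i\ge w_{i\kappa}(h_\kappa-\tau)$ on $Z$. If $h_\kappa(y)>2\tau$, summing over $i$ would give $\sum_i\phi_i(y)>Hg$. Hence
$$h_\kappa\le2\tau\quad\text{on }\Lambda(g)\cap Z.\tag{4}$$

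In particular, (4) holds at every frame vertex. Since $H/\tau$ is an integer, rounding preserves the values $\pm1$, so $|h_\kappa|=1$ at some anchor. By (4), the value there is $-1$. Averaging over the vertices gives $h_\kappa(\bar y)\le2\tau-1/n$. Thus
$$h_\kappa\big((1-s)y+s\bar y\big)\le2\tau-s/n\le-\tau.$$
The set $Z$ is convex and contains $\bar y$, which proves (a).

On $P$, Lemma 1 gives $h_e\le0$ for each exchange in a heavy cell. For each exchange of type $i$ in a light cell, it gives $h_e\le Hw_i$. Now (b) follows from (3). ∎

By part (b), the remainder can be sampled on $P$. For a parameter $M$, let $q_i$ be $\min\{1,\max\{Mw_i/W,1/I\}\}$ rounded up to a power of two. Sample each type independently with probability $q_i$, and set

$$\tilde F=\ell+\sum_{i\text{ sampled}}\phi_i/q_i.$$

This function is convex and piecewise linear.

**Lemma 3.** *For a suitable $M=(A/\eta)^{O(r)}L$, the following holds with probability at least $1-2^{-10L}$. At most $24M$ types are sampled, and $|\tilde F-F|\le\eta g$ throughout $P$.*

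*Proof.* The expected sample size is at most $2(M+1)\le4M$. By Chernoff's bound, it exceeds $24M$ with probability at most $2^{-24M}$.

Fix $y\in P$, and put $\omega=AHW/M$. The difference $\tilde F(y)-F(y)$ is a sum of independent centered terms, one for each type with $q_i<1$. By Lemma 2(b), each term has absolute value at most $\phi_i(y)/q_i\le\omega$. The total variance is at most $\omega\sum_i\phi_i(y)\le\omega^2M$. Let $\Gamma=AHW/(\eta g)$, which is $(A/\eta)^{O(r)}$ and at least 1. Bernstein's inequality gives
$$\Pr\big[|\tilde F(y)-F(y)|>\eta g/2\big]\le2\exp\big(-M/(16\Gamma^2)\big).$$

By (2), the frame vertices have coordinates at most 6, so $P\subseteq[0,42n]^A$. For every sample, $\tilde F-F$ is $I^24^b$-Lipschitz in the $\ell_1$ norm. It therefore suffices to bound the error by $\eta g/2$ on a net of $P$ of radius $\eta g/(2I^24^b)$. Such a net has $2^{O(AL)}$ points and does not depend on the sample. Take $M$ to be a sufficiently large constant times $\Gamma^2AL$, and apply a union bound. ∎

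The sample size does not depend on the gap $g$. This is why each iteration gains the same number of digits.

### 3.2. Updating the Frame

The polytope $P$ need not contain $y^*$. We recover the excluded points by extrapolating from inside $P$.

**Lemma 4.** *Suppose $|\tilde F-F|\le\eta g$ on $P$. From $P$ and $\tilde F$, one can compute in polynomial time a strong $16\eta g$-frame whose coordinates have $O(L)$ bits.*

*Proof.* Write $y_s=(1-s)y+s\bar y$, and let $\mu=\min_P\tilde F$. By Lemma 2(a), $y^*_\eta\in P$, and by convexity $F(y^*_\eta)\le\mathrm{OPT}+\eta g$. Hence
$$\mathrm{OPT}-\eta g\le\mu\le\mathrm{OPT}+2\eta g.$$
Define $K=\{y\in P:\tilde F(y)\le\mu+5\eta g\}$. Then $K\subseteq\Lambda(8\eta g)$.

Take any $y\in\Lambda(\eta g)$. It lies in $Z$ because $\eta\le1/256$. For $s\in\{\eta,2\eta\}$, we have $y_s\in P$ and
$$\tilde F(y_s)\le F(y_s)+\eta g\le\mathrm{OPT}+4\eta g\le\mu+5\eta g.$$
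So $y_\eta,y_{2\eta}\in K$, and
$$y=2y_\eta-y_{2\eta}.\tag{5}$$
By (2), $\Lambda(\eta g)$ contains $y^*+h$ whenever $h\ge0$ and $\|h\|_1\le\eta g$. Therefore $K$ is full-dimensional.

Choose affinely independent vertices $u_0,\dots,u_A$ of $K$, with barycentric coordinate functions $\lambda_0,\dots,\lambda_A$. While some vertex $u$ of $K$ has $|\lambda_j(u)|>2$, replace $u_j$ by $u$. Each replacement more than doubles the volume. The vertices of $K$ have polynomial bit length, so there are polynomially many replacements. Each test is a linear optimization over $K$, which has a polynomial time separation oracle (Grötschel et al. [1988]). At the end, $|\lambda_j|\le2$ on $K$. By (5), $|\lambda_j|\le6$ on $\Lambda(\eta g)$.

It remains to shorten the numbers. Let $\beta$ be the largest power of two not exceeding $\eta g/(84n^2)$. Round each coordinate of $u_j$ up to a multiple of $\beta$, obtaining $v'_j$. By (2), $v'_j\in\Lambda(9\eta g)$.

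Raising one coordinate of $y^*$ by $\eta g$ stays within $\Lambda(\eta g)$. So every partial derivative of every $\lambda_l$ has absolute value at most $12/(\eta g)$. The matrix $(\lambda_l(v'_j))_{l,j}$ is therefore within $12An\beta/(\eta g)\le1/7$ of the identity in the $\ell_\infty$ operator norm. It is invertible, so the points $v'_j$ are affinely independent. It maps new barycentric coordinates to old ones, so the new coordinates are at most $6/(1-1/7)=7$ in absolute value on $\Lambda(\eta g)$. ∎

### 3.3. Distributed Implementation of the Algorithm

One iteration takes two rounds.

```
Round 1   (broadcast: the frame and its anchors)
  Mapper(i)
    Find a best edge e_i at the center of the frame
    Emit the revenue and consumption of e_i
    Emit (cell, w[i,cell]) for each cell containing an exchange of i
  Reducer
    Sort by key and add
Synchronization
    Form the tangent and mark the heavy cells
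Round 2   (broadcast: the frame, its anchors, the heavy cells)
  Mapper(i)
    With probability q_i, emit (i, description of i, e_i, q_i)
Synchronization
    Form P and the sampled objective, and compute the next frame
```

**Theorem 1.** *There is a constant $C$, depending only on the polynomial time bound for descriptions, with the following property. Suppose the instance has exchange size $r$ and $S\ge(A^r\sigma L)^C$. With probability at least $0.99$, the algorithm finds $y\ge0$ with $F(y)\le(1+\epsilon)\mathrm{OPT}$, together with the value $F(y)$, in*
$$O\big(1+r\log(1/\epsilon)/\log S\big)$$
*rounds. Each round can be run as one streaming pass with $O(S)$ bits of memory. On a $k$-sparse instance, with $r=2k$, the sequential running time is $(E+S)\,\mathrm{poly}(k,L)$.*

*Proof.* Each iteration divides $g$ by at least 16, so there are at most $L$ iterations. By Lemmas 3 and 4, all of them succeed with probability at least $1-L2^{-10L}$. At termination, $F(v_0)\le\mathrm{OPT}+\epsilon/(12A)\le(1+\epsilon)\mathrm{OPT}$. One more round evaluates $F(v_0)$.

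Lemma 4 resets the frame to $O(L)$ bits per coordinate, so bit lengths do not grow across iterations. The anchors, the cell table, the sample and the coordinator's work are therefore all bounded by $((A/\eta)^r\sigma L)^{C_0}$ for a constant $C_0$.

Let $\eta$ be the smallest power of two that is at least $\max\{S^{-1/(2C_0r)},\epsilon/(2^{11}A)\}$. If $C\ge18C_0$, then $\eta\le2^{-8}$ and the bound above is at most $S$. If the second term attains the maximum, one iteration suffices. Otherwise each iteration multiplies $g$ by $16\eta\le\sqrt\eta=S^{-\Omega(1/r)}$, so there are $O(1+r\log(A/\epsilon)/\log S)$ iterations. This is the stated bound, since $r\log A\le\log S$.

A streaming pass maintains the same sums and sample. On a $k$-sparse instance, each edge needs $\mathrm{poly}(k,L)$ time per round, including its share of the sort. ∎

For Ad-Display the optimum is an integer. Taking $\epsilon=1/(3I4^b)$ therefore gives its exact value in $O(1+(b+\log I)/\log S)$ rounds.

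### 3.4. Recovering an Allocation

Bid prices leave ties unresolved. After a small perturbation, few types are tied at any price vector, and the coordinator can allocate those types itself.

**Theorem 2.** *There is a constant $C'$ such that, for a $k$-sparse instance and $S\ge(A^k\sigma L)^{C'}$, one can find a feasible solution of (1) with revenue at least $(1-\epsilon)\mathrm{OPT}$ in $O(1+k\log(E/\epsilon)/\log S)$ rounds, with probability at least $0.98$.*

*Proof.* Scale as in step 1. Put $\epsilon_0=\epsilon/(30A)$, so that $\epsilon_0\le\epsilon\,\mathrm{OPT}/5$.

*Bounding the coefficients.* Let $U=2A/\epsilon_0$. Divide the revenue and consumption of each edge by the least power $2^j$, $j\ge0$, that makes $\|c_e\|_\infty\le U$. A solution of the new LP gives a solution of the old one with the same revenue.

Conversely, take an old solution and multiply each $x_e$ by the corresponding $2^j$. Every modified edge now has $\|c_e\|_\infty>U/2$, and total consumption is at most $A$. So the modified edges carry total mass at most $2A/U=\epsilon_0$, and dividing by $1+\epsilon_0$ restores feasibility. The optimum thus falls by at most $\epsilon_0$. Also $p_e\le U$, since placing mass $1/U$ on $e$ is feasible.

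*Perturbing.* Choose powers of two $Q\in[7E^2,14E^2)$ and $\delta$ with $\epsilon_0/2<\delta QI\le\epsilon_0$. Add to each non-null revenue an independent uniform element of $\{\delta,2\delta,\dots,Q\delta\}$, stored with the edge. This changes the revenue of any feasible solution by at most $\epsilon_0$. Call a type *tied* at $y$ if two of its edges have perturbed profits within $\delta$.

With probability at least $0.99$, only $O(AL)$ types are tied at any $y\in[0,2]^A$. To see this, round $y$ to a grid of mesh $\delta/(AU)$, which has $2^{O(AL)}$ points. A type tied at $y$ has two profits within $3\delta$ at the rounded point. For a fixed grid point and pair of edges, this has probability at most $7/Q$. These events are independent across types, and their probabilities sum to at most $7E^2/Q\le1$. So $m$ or more types are affected with probability at most $1/m!$. A union bound over the grid proves the claim.

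*Allocating.* Apply Theorem 1 to the perturbed instance, whose data have $O(L)$ bits after clearing powers of two. Obtain $y$ with additive gap at most $\gamma=\epsilon_0\delta/U$. Since $\log(1/\gamma)=O(\log(AE/\epsilon))$, this takes the stated number of rounds. By (2), $y\in[0,2]^A$.

Let $x^*$ be optimal for the perturbed LP, with unused supply placed on null edges. In the perturbed instance,
$$\sum_e x_e^*\big(f_{i(e)}(y)-\pi_e(y)\big)\le F(y)-\sum_ep_ex_e^*\le\gamma.$$
So the untied types place total mass at most $\gamma/\delta=\epsilon_0/U$ off their best edges. Moving that mass to the best edges loses at most $\epsilon_0$ of unperturbed revenue and adds at most $\epsilon_0$ to the use of each resource.

In one more round, the coordinator collects the tied types, and the total revenue and consumption of the untied types at their best edges. It optimizes unperturbed revenue over the tied types, with budgets $1+\epsilon_0$. By the preceding paragraphs, the total is at least $\mathrm{OPT}-3\epsilon_0$. Dividing the allocation by $1+\epsilon_0$ makes it feasible and leaves revenue at least $\mathrm{OPT}-4\epsilon_0$. ∎

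### 3.5. Warm Starts and General Sparse Programs

**Corollary 1.** *Keep the frames of a successful run of Theorem 1. Suppose every demand and budget is then multiplied by its own factor in $[1-\delta,1+\delta]$, where $\delta\le1/50$, and the hypotheses of Theorem 1 still hold. Then $(1+\epsilon)$-optimal bid prices for the new instance take $O(1+r\log(2+\delta/\epsilon)/\log S)$ rounds, with probability at least $0.99$.*

*Proof.* In the old units, the new objective satisfies $(1-\delta)F\le F'\le(1+\delta)F$. Take the last stored frame with $g\ge100\delta$; it is strong. Its vertices have new gap at most $g+4\delta\le2g$. A point with new gap at most $2g/256$ has old gap at most $g/128+5\delta\le g/16$, so it lies in $Z$.

We thus have a $2g$-frame for $F'$. Renormalizing the budgets is a linear change of prices and preserves this property. The new optimum lies in $[1/(12A),2]$, so we can resume at step 2. Either the chosen frame was the final one, or $16\eta g<100\delta$. In both cases the bound follows as in Theorem 1. ∎

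**Corollary 2.** *Consider a feasible LP $\min\{u\cdot z:\ a_i\cdot z\ge\beta_i\ (i\le I),\ z\in[0,1]^d\}$ with integer data bounded in absolute value by $U\ge1$ and at most $k$ nonzeros per row, where $d,k\ge2$. Suppose $S\ge(d^k\log(IU/\epsilon))^{C''}$ for a sufficiently large constant $C''$. With probability at least $0.99$, $O(1+k\log(U/\epsilon)/\log S)$ rounds or passes yield $z\in[0,1]^d$ whose excess cost and constraint violations are at most $\epsilon$.*

*Proof.* Let $\mathrm{opt}$ be the optimum. Introduce prices $y_j,y'_j\ge0$ standing for $z_j$ and $1-z_j$. Use them to write each row with nonnegative coefficients, and drop rows whose right side is nonpositive. Add the constraints $y_j+y'_j\ge1$. Minimize $u\cdot y+M\sum_j(y_j+y'_j)$, where $M=U+\lceil2dU^2/\epsilon\rceil$. This covering LP has optimum at most $Md+\mathrm{opt}$.

Make each covering constraint a type with one edge and demand $D$, and use the costs as budgets. The unscaled function $F$ is then the cost plus $D$ times the total violation. Apply Theorem 1, and raise all prices by the resulting value of $F/D$ to remove any violation. For $D$ and inverse accuracy polynomial in $dU/\epsilon$, this gives a feasible cover of cost at most $Md+\mathrm{opt}+\epsilon$.

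Put $s_j=y_j+y'_j-1\ge0$ and $z_j=\min\{y_j,1\}$. Both $|y_j-z_j|$ and $|y'_j-(1-z_j)|$ are at most $s_j$. Therefore
$$u\cdot z+(M-U)\sum_js_j\le\mathrm{opt}+\epsilon.$$
This bounds the cost. Since $\mathrm{opt}-u\cdot z\le dU$, it also gives $U\sum_js_j\le\epsilon$, which bounds each violation. ∎

## 4. Lower Bounds on Rounds and Memory

The bounds in this section hold for two machines with arbitrary computation and arbitrary $S$-bit messages. They also hold for streaming passes with $S$ bits of memory. In both models, two players can simulate a round with two messages. The bounds do not cover Map-Reduce algorithms that reshuffle the whole input between machines.

We reduce from pointer chasing. Alice and Bob each hold a function from $[m]$ to $[m]$, where $m$ is a power of two. Let $\psi_t$ be Alice's function for odd $t$ and Bob's for even $t$. Put $j_1=1$ and $j_{t+1}=\psi_t(j_t)$.

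**Fact** (Nisan and Wigderson [1993])**.** *For $T\ge6$, a randomized protocol with at most $T/2$ messages that finds the parity of $j_T$ with probability $2/3$ communicates $\Omega(m/T^2)-O(T\log m)$ bits.*

### 4.1. The Number of Rounds

**Theorem 3.** *Let $S\ge A$ exceed an absolute constant. Estimating $\mathrm{OPT}$ within a factor $1\pm\epsilon$ with probability $2/3$ requires $\Omega(\min\{A,\log(1/\epsilon)/\log S\})$ rounds. This holds for Ad-Display instances with at most $S^7$ types, two bidders per type, and data of $O(\log(1/\epsilon))$ bits.*

*Proof.* Take a power of two $m\in[S^5,2S^5)$. Let $T$ be the largest integer with $2T+2\le A$ and $(4m)^{2T+4}\le1/\epsilon$. We may assume $T\ge6$, as otherwise the claimed bound is constant. Put $\alpha_t=(4m)^{T+1-t}$.

We use advertisers with prices $u_t,v_t$ for $1\le t\le T+1$, and leave any others idle. The pointer $j_t$ will be encoded by $u_t-v_t=\alpha_tj_t$.

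*The objective.* For $1\le t\le T$, consider the two pairs $(w,\theta)$ given by
$$w=u_{t+1},\quad\theta(j)=\tfrac12\alpha_tj+\alpha_{t+1}\psi_t(j),\qquad\text{and}\qquad w=v_{t+1},\quad\theta(j)=\tfrac12\alpha_tj.$$
Since $\alpha_t=4m\alpha_{t+1}$, both $\theta(j)$ and $\bar\theta(j)=\alpha_tj-\theta(j)$ are positive integers, strictly increasing in $j$. For each pair, form the gadget
$$\alpha_t\sum_{j=1}^m\Big[\big(w-v_t-\theta(j)\big)^++\big(u_t-w-\bar\theta(j)\big)^+\Big].\tag{6}$$
Let $G$ be the sum of all gadgets and $\alpha_0|u_1-v_1-\alpha_1|$.

*Its minimizer.* Set $v_1=0$ and $u_1=\alpha_1$, and then successively set $w=v_t+\theta(j_t)$ in each gadget. By induction, $u_t-v_t=\alpha_tj_t$ and all prices lie in $[0,\alpha_1]$. In (6), both arguments are positive for $j<j_t$, zero for $j=j_t$, and negative for $j>j_t$. The subgradient of the gadget with respect to $w$ can therefore take any value in $[-\alpha_t,\alpha_t]$.

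Choose subgradients from level $T$ backwards. The gadgets of level $t+1$ contribute at most $2m\alpha_{t+1}\le\alpha_t$ in absolute value to each of $u_{t+1}$ and $v_{t+1}$. The gadgets of level $t$ can cancel these contributions. In the same way, the absolute value term cancels the contribution to $u_1$. The component at $v_1$ then vanishes too, because $G$ depends only on differences. So our point minimizes $G$, and evaluating (6) gives
$$\min G=\sum_{t=1}^T\alpha_t^2\,j_t(j_t-1).$$
The digits of this number in base $16m^2$ determine every $j_t$.

*The instance.* The function $G$ is a sum of terms of the form
$$D(y_a-y_{a'}-\beta)^+=D\max\{\alpha_0-y_a,\ \alpha_0-\beta-y_{a'}\}+Dy_a-D\alpha_0,$$
with $|\beta|\le m\alpha_1<\alpha_0$. For each term, create a type with demand $D$, on which $a$ bids $\alpha_0$ and $a'$ bids $\alpha_0-\beta$. Add $D$ to the budget of $a$. There are $4mT+2$ types. The budgets and the total demand $D_{\rm tot}\le4\alpha_0$ do not depend on the players' functions.

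The unscaled dual objective of this instance is at least $G+\alpha_0D_{\rm tot}$, with equality when all prices are at most $\alpha_0$ and idle advertisers have price zero. Hence $\mathrm{OPT}=\min G+\alpha_0D_{\rm tot}$. All bids are at most $2\alpha_0$, so $\mathrm{OPT}\le8\alpha_0^2$ and $\epsilon\,\mathrm{OPT}<1/2$. An estimate therefore determines the integer $\mathrm{OPT}$, and with it $j_T$.

Alice can construct the odd levels and the absolute value term, and Bob the even levels. An algorithm with at most $T/4$ rounds would give a protocol with at most $T/2$ messages and $TS\le S^2$ bits. This contradicts the Fact, since $m/T^2\ge S^3$. ∎

These instances meet the hypothesis of Theorem 1 once $S$ exceeds a fixed polynomial in $A\log(1/\epsilon)$. In that range, the two bounds match for every fixed $k$ and every $\epsilon\ge S^{-A}$.

### 4.2. The Memory

**Theorem 4.** *Fix $k\ge3$, let $A$ be large, and let $S\le A^{k-1}/(\log A)^{k+3}$. Estimating $\mathrm{OPT}$ within a factor $1\pm A^{-2}$ with probability $2/3$ requires $\Omega(\log A)$ rounds on $k$-sparse instances with 0/1 data and one edge per type.*

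*Proof.* Let $T=\lfloor\frac12\log_kA\rfloor$. Let $m_0$ be the largest power of two with $2(k-1)Tm_0\le A$, and put $m=m_0^{k-1}$. For each $t\le T$, create $k-1$ groups of $m_0$ Boolean variables. Identify each $j\in[m]$ with a set $C_t(j)$ containing one variable from each group. Let $V\le A/2$ be the total number of variables.

Use the following clauses, each with at most $k$ literals:

1. $\{z,\bar z\}$ for each variable $z$, and $\{z\}$ for each $z\in C_1(1)$.
2. $\{\bar z:z\in C_t(j)\}\cup\{z'\}$ for each $t<T$, each $j$, and each $z'\in C_{t+1}(\psi_t(j))$.
3. $\{\bar z:z\in C_T(j)\}$ for each $j$ of odd parity.

Make each literal a resource with unit budget. Make each clause a type with unit demand and one edge, which earns 1 and consumes one unit of each of its literals. The demand constraints are redundant. So $\mathrm{OPT}$ is the minimum total weight of a $y\ge0$ that gives each clause weight at least 1. In particular, $\mathrm{OPT}\ge V$.

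If $j_T$ has even parity, make exactly the variables of the sets $C_t(j_t)$ true. Every clause is satisfied, so $\mathrm{OPT}=V$.

Suppose $j_T$ has odd parity, and let a feasible $y$ have total weight $V+\gamma$. Then $y_z+y_{\bar z}\le1+\gamma$ for each variable. Put $s_t=\max\{y_{\bar z}:z\in C_t(j_t)\}$. The clauses give
$$s_1\le\gamma,\qquad s_{t+1}\le\gamma+(k-1)s_t,\qquad(k-1)s_T\ge1.$$
Thus $s_t\le k^{t-1}\gamma$, and $\gamma\ge k^{-T}\ge A^{-1/2}$.

An estimate within $1\pm A^{-2}$ distinguishes the two cases. Each player can construct the clauses that depend on their own function. With at most $T/4$ rounds, the players would communicate $O(A^{k-1}/(\log A)^{k+2})$ bits. The Fact requires $\Omega(A^{k-1}/(\log A)^{k+1})$. ∎

## 5. Conclusions and Future Directions

For allocation LPs of fixed sparsity, a coordinator with sufficiently large polynomial memory gains $\Omega(\log S)$ bits of accuracy per round. No coordinator or streaming algorithm can do better in the worst case, down to accuracy $S^{-A}$. Three questions remain open:

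(i) *The memory exponent:* For constant rounds at accuracy $A^{-2}$, the exponent lies between $k-1$ and $O(k)$. We have not determined the constant. For high accuracy in the single-resource case, memory close to $A^2$ would be a natural goal.

(ii) *Many slots:* Theorem 4 leaves room for an algorithm with a memory exponent independent of $k$ and $\mathrm{poly}(k)\log(1/\epsilon)$ rounds. Such an algorithm would handle generalized second price auctions with many slots.

(iii) *Practice:* Our analysis allows every cell to be occupied. Real bid data may occupy far fewer, and the sample could then be correspondingly smaller.

## References

S. Agrawal, V. Mirrokni, and M. Zadimoghaddam. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weight) matching. In *SOSA*, 2024.

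S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

M. Bateni, D. F. Ciocan, V. Farias, and V. Mirrokni. A distributed solver for massive scale resource allocation linear programs. Manuscript.

J. van den Brand, Z. Song, and A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 28(3), 2003.

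M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024.

M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. In *SODA*, 2010.

Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *FOCS*, 2014.

H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4), 1983.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

É. Objois and A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348, 2025.

R. Paes Leme and S. C. Wong. Computing Walrasian equilibria: Fast algorithms and structural properties. In *SODA*, 2017.

S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statistical Science*, 12(4), 1997.

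P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.
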